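\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Optimal Estimation of Integral Functionals\\ of Multivariate Monotonic Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find minimax rates for estimating $\int\ph(f)$ from $n$ observations of
a bounded block-decreasing density $f$ on $[0,1]^d$. For $d\ge3$, each
polynomial degree has its own exponent: if $\ph$ has degree $k\ge2$, the
exact rate is $n^{-\gamma_k}$, where
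$\gamma_k=(kd+1)/(d((k-1)d+2))$. If $\ph$ is not a polynomial and $\ph'$
has bounded variation, the exponent is $1/d$. For the Shannon entropy,
with $d\ge3$ and densities allowed to vanish, the exact rate is
$n^{-1/d}(\log n)^{1/d-2}$. When $d=2$, every sufficiently smooth $\ph$
admits a $\sqrt n$-consistent estimator with the efficient influence
function, although the class is not Donsker. When $d\ge3$, no non-affine
Lipschitz $\ph$ admits the uniform rate $n^{-1/2}$, and the plug-in MLE
misses the optimal rate for every such $\ph$ that is convex.
\end{abstract}

\section{Introduction}
A function on $[0,1]^d$ is called block-decreasing if it is
non-increasing in each variable. Gao and Wellner \cite{GW} showed that
the $L^p$ metric entropy of bounded functions of this kind has exponent
$\max\{d,(d-1)p\}$. For $p=1$ this is the exponent of a Lipschitz class,
in agreement with the minimax $L^1$ rate of Biau and Devroye \cite{BD}.
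For $p>d/(d-1)$ the entropy comes instead from functions that jump across
a thin layer of cubes. The consequences for estimating the whole function
have been studied at length; see e.g.\ \cite{HWCS}, \cite{DZ}.

This paper concerns the consequences for estimating a real parameter, such
as the Shannon or R\'enyi entropy, or the distance from uniformity. Fix
$0\le a<1<b<\infty$. Let $\cF$ be the class of block-decreasing densities
on $[0,1]^d$ with $a\le f\le b$; for $a=0$ this is the class of densities
considered in \cite{BD} and \cite{GW}. For a continuous function $\ph$ on
$[a,b]$, put
$$
T_\ph(f)=\int_{[0,1]^d}\ph(f(x))\,dx,\qquad
R_n(\ph)=\inf_{\widehat T}\sup_{f\in\cF}\EE_f|\widehat T-T_\ph(f)|,
$$
where $\widehat T$ ranges over all estimators based on an i.i.d.\ sample
$X_1,\dots,X_n$ from $f$. Define
$$
\gamma_k=\frac{kd+1}{d\,((k-1)d+2)}
=\frac1d+\frac{d-1}{d\,((k-1)d+2)},\qquad k\ge2 .
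$$
For $d\ge3$ we have $1/2>\gamma_2>\gamma_3>\cdots\to1/d$. When $d=3$, for
example, $\gamma_2=7/15$ and $\gamma_3=5/12$. Throughout, $c$, $C$ and the
constants implicit in $\asymp$ are positive and may depend on $d,a,b$ and
$\ph$.

We prove the following two theorems.

\begin{theorem}\label{main}
Let $d\ge3$ and $n\to\infty$.
\begin{enumerate}
\item[(i)] If $\ph$ is a polynomial of degree $k\ge2$, then
$R_n(\ph)\asymp n^{-\gamma_k}$.
\item[(ii)] If $\ph$ is not a polynomial, and is absolutely continuous
with a derivative of bounded variation on $[a,b]$, then
$R_n(\ph)=n^{-1/d+o(1)}$ and $R_n(\ph)=o(n^{-1/d})$.
\item[(iii)] We have
$$
R_n(\ph)\asymp n^{-1/d}(\log n)^{1/d-p}
$$
in each of the following cases:
\begin{itemize}
\item $a=0$ and $\ph(t)=t\log t$, with $p=2$;
\item $a=0$ and $\ph(t)=t^\alpha$, where $\alpha>1/d$ is not an integer,
with $p=2\alpha$;
\item $\ph(t)=|t-s|^p$, where $a<s<b$ and $p\ge1$ is not an even integer.
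\end{itemize}
\item[(iv)] If $a>0$ and $\ph(t)=t\log t$, then, with
$\rho=(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)$,
$$
R_n(\ph)=n^{-1/d}\exp\Big\{-\Big(\frac2d+o(1)\Big)
\sqrt{(d-1)\log\rho\,\log n}\Big\}.
$$
\end{enumerate}
\end{theorem}

Write $\PP_n$ for the empirical measure and $P$ for the law of $X_1$.

\begin{theorem}\label{rootn}
If $d=2$ and $\ph\in C^{10}[a,b]$, there are estimators $\widehat T_n$
such that
$$
\sup_{f\in\cF}\EE_f\big|\widehat T_n-T_\ph(f)-(\PP_n-P)\ph'(f)\big|
=o(n^{-1/2}).
$$
If $d\ge3$, then $\sqrt n\,R_n(\ph)\to\infty$ for every non-affine
continuous $\ph$ that is locally Lipschitz on $(a,b)$.
\end{theorem}

\begin{remark}
For $d=2$ it follows that $\sqrt n(\widehat T_n-T_\ph(f))$ is
asymptotically normal with variance ${\rm Var}\,\ph'(f(X_1))$, which is
the usual nonparametric efficiency bound. No continuity of $f$ is needed.
We have not tried to minimize the number of derivatives of $\ph$, and we
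do not determine the exact rates for nonsmooth $\ph$ when $d=2$.
\end{remark}

When $d=1$, smooth integral functionals are estimated efficiently by
plugging in the Grenander estimator; see Mukherjee and Sen \cite{MS}. We
are not aware of earlier minimax rates for these functionals over $\cF$
when $d\ge2$. The natural comparison is with smoothness classes
\cite{BR}, \cite{BM}, \cite{La}, \cite{KP}, \cite{TLRV}. Over a H\"older
ball, the rate for $\int f^k$ does not depend on the integer $k\ge2$. For
Lipschitz densities the rate for $\int f^2$ is
$n^{-\min\{1/2,\,4/(d+4)\}}$, and the rate for the Shannon entropy is
$(n\log n)^{-1/(d+1)}+n^{-1/2}$ \cite{HJWW}. So for $d\ge3$ the class
$\cF$ is polynomially harder than a Lipschitz class for one of these
functionals and polynomially easier for the other, although the two
classes have $L^1$ metric entropy of the same order. Rates that depend on
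the power, and on whether it is an integer, were found over Nikolskii
classes by Goldenshluger and Lepski \cite{GL}. Functionals of a H\"older
support boundary were treated by Rei\ss\ and Wahl \cite{RW}.

The exponent $\gamma_k$ is produced by two scales. The sample can locate a
jump of $f$ only to within $n^{-1/d}$. Clusters of $k$ observations,
however, carry information about $\int f^k$ at a much smaller scale
$\eps$. A histogram with squared $L^2$ approximation error of order $\eps$
uses about $\eps^{-d}$ cubes on a uniform grid, and about $\eps^{1-d}$
cubes if $f$ is known. We show that for $d\ge3$ a partition chosen from
the data can do it with about $n^{-1/d}\eps^{-d}$ cubes. The matching
lower bound hides a layer of width $\eps$ at a random position in a layer
of width $n^{-1/d}$.

Both the layer of cubes and the partition by oscillation originate in
\cite{GW}. Moment matching, and unbiased estimation of polynomial
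approximations, go back to Lepski, Nemirovski and Spokoiny \cite{LNS}; see
also \cite{WY}, \cite{HJM}, \cite{HJWW}. Cai and Low \cite{CL} showed that
data-driven selection can improve on quadratic estimators over sparse
sequence classes. Our test for oscillation is related to the multiscale
bands of D\"umbgen \cite{Du} and to block estimators \cite{DZ}.

Section 2 gives a lower bound for general $\ph$ in terms of
$$
E_k(\ph)=\inf\{\|\ph-q\|:\ q\mbox{ is a polynomial of degree at most }k\},
$$
where $\|\cdot\|$ is the supremum norm on $[a,b]$. Section 3 gives a
corresponding upper bound for smooth $\ph$, and proves
Theorem~\ref{rootn} and parts (i) and (iv) of Theorem~\ref{main}. Section
4 proves parts (ii) and (iii). Section 5 treats the plug-in Maximum
Likelihood Estimator (MLE).

\section{Lower bound}
\begin{proposition}\label{lower}
Let $d\ge2$. Suppose $\ph$ is continuous on $[a,b]$, locally Lipschitz on
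$(a,b)$, and not affine. Then for all large $n$,
$$
R_n(\ph)\ge c\Big(n^{-1/2}+\max_{2\le k\le\log n}
k^{1/d}E_{k-1}(\ph)\,n^{-\gamma_k}\Big).
$$
\end{proposition}

We use two elementary constructions. First, divide $[0,1]^d$ into $M^d$
equal cubes, indexed by $\{0,\dots,M-1\}^d$, and call the sum of the
indices of a cube its \emph{layer}. If $x\le y$ lie in different cubes,
then $y$ lies in a higher layer than $x$. Hence a function is
block-decreasing if it equals $b$ below some layer, equals $a$ above it,
and is block-decreasing with values in $[a,b]$ on each cube of that layer.

Second, any block-decreasing $g:[0,1]^d\to[a,b]$ can be embedded in a
density. Let $w=(1-a)/(b-a)$. The boxes $A=\{x_1<w\le x_2\}$ and
$A'=\{x_2<w\le x_1\}$ both have volume $v=w(1-w)$, and no point of one is
comparable to a point of the other. Let $f_g$ be the rescaled copy of $g$
on $A$, and put
$$
f_g=b\ \mbox{ on }\{x_1,x_2<w\},\qquad
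f_g=a\ \mbox{ on }\{x_1,x_2\ge w\},\qquad
f_g=t_g:=a+b-\int g\ \mbox{ on }A'.
$$
Then $f_g$ is block-decreasing and $\int f_g=bw+a(1-w)=1$. Thus
$f_g\in\cF$, and
\begin{equation}\label{embed}
T_\ph(f_g)=w^2\ph(b)+(1-w)^2\ph(a)+v\,\ph(t_g)+v\int\ph(g).
\end{equation}

\begin{proof}[Proof of Proposition \ref{lower}]
There are points $b>t_1>t_2>a$ at which $\ph$ has unequal derivatives.
Take a step density depending only on $x_1$, with the values
$b,t_1,t_2,a$, whose two middle steps have the same small length. Replace
$(t_1,t_2)$ by $(t_1+cn^{-1/2},t_2-cn^{-1/2})$. This changes $T_\ph$ by
order $n^{-1/2}$, and the $\chi^2$ divergence between the two densities is
$O(1/n)$. Le Cam's two-point inequality gives
\begin{equation}\label{param}
R_n(\ph)\ge cn^{-1/2}.
\end{equation}

Now fix $2\le k\le\log n$. All constants and $o(\cdot)$ terms below are
uniform in $k$. By the duality for best approximation (see \cite{LNS}),
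there are probability measures $\nu_0,\nu_1$ on $[a,b]$ with the same
moments up to order $k-1$, such that
$\int\ph\,d\nu_1-\int\ph\,d\nu_0=2E_{k-1}(\ph)$. Put
$$
M=\big\lceil(32ebn/k)^{1/d}\big\rceil,\qquad
m=\big\lceil(100M^{d-1})^{1/((k-1)d+2)}\big\rceil .
$$
Then $Mm\le Ck^{-1/d}n^{\gamma_k}$.

For $i=0,1$ we define a random function $g$. In the grid of side $1/M$,
set $g=b$ below layer $M-1$ and $g=a$ above it. Call the cubes of layer
$M-1$ \emph{blocks}. Their number is between $M^{d-1}/(d-1)!$ and
$M^{d-1}$. Divide each block into $m^d$ equal \emph{cells}. Independently
for each block, do the following. With probability $1/2$, set $g=b$ on the
block. Otherwise choose one of the $d(m-1)+1$ layers of cells uniformly at
random, set $g=b$ below it and $g=a$ above it, and give the cells of that
layer independent constant values with law $\nu_i$. The resulting function
is block-decreasing. Write $\EE_i$ for expectation under this prior. Each
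cell lies in the chosen layer with probability at least $1/(2dm)$, so
\begin{equation}\label{gap}
\EE_1\int\ph(g)-\EE_0\int\ph(g)\ge\frac{cE_{k-1}(\ph)}{Mm}
\ge ck^{1/d}E_{k-1}(\ph)\,n^{-\gamma_k}.
\end{equation}

Suppose for the moment that we observe a Poisson process with intensity
$2nf_g$. Rescale one block to the unit cube, and write $g$ also for the
rescaled restriction. The process on this block has intensity $\mu g$,
where $\mu=2nvM^{-d}\le k/(16eb)$. Let $Z_g$ be its likelihood ratio with
respect to the process of constant intensity $\mu b$, and let $\EE_*$
denote expectation under the latter. The exponential formula for Poisson
processes gives
$$
\EE_*Z_gZ_{g'}=\exp\Big\{\frac\mu b\int(b-g)(b-g')\Big\}.
$$
Put $\overline Z_i=\EE_iZ_g$. Since $g=b$ on the block with probability at
least $1/2$, we have $\overline Z_0\ge1/2$. Expanding the exponential, we
bound the $\chi^2$ divergence between the two mixtures on this block by
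\begin{equation}\label{chi}
2\,\EE_*(\overline Z_1-\overline Z_0)^2
=2\sum_{r\ge0}\frac{(\mu/b)^r}{r!}\int(G_{1,r}-G_{0,r})^2,
\end{equation}
where $G_{i,r}(z_1,\dots,z_r)=\EE_i\prod_{l\le r}(b-g(z_l))$.

Given the chosen layer, this last expectation factors over the cells. It
is the same for $i=0$ and $i=1$ unless some cell of the chosen layer
contains at least $k$ of the points $z_l$. This has two consequences.
First, $G_{1,r}-G_{0,r}$ vanishes outside a set of measure
$\binom rk m^{-(k-1)d}$. Second, $|G_{1,r}-G_{0,r}|\le b^rr/m$, because
the chosen layer contains one of the $r$ points with probability at most
$r/m$. Since $r^2\binom rk\le8^r$ and $r!\ge(r/e)^r$, the quantity
(\ref{chi}) is at most
$$
2m^{-(k-1)d-2}\sum_{r\ge k}\Big(\frac{8eb\mu}{r}\Big)^r
\le m^{-(k-1)d-2}\le\frac1{100M^{d-1}}.
$$
The blocks are independent. Hence the two mixtures on $A$ have $\chi^2$
divergence at most $e^{1/100}-1$, and total variation distance at most
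$1/10$.

It remains to account for $A'$. Each of $\int g$ and $\int\ph(g)$ is a
constant plus at most $M^{d-1}$ independent terms of size $O(M^{-d})$.
Their variances are therefore $O(M^{-d-1})=o(1/n)$. The number
$\bar t=\EE_it_g$ does not depend on $i$, because $\nu_0$ and $\nu_1$ have
the same mean. Moreover, $t_g\to b-(b-a)/d!\in(a,b)$ uniformly in $g$.
Replacing $t_g$ by $\bar t$ thus changes the law of the Poisson process by
at most $C\sqrt n\,\EE_i|t_g-\bar t|=o(1)$ in total variation. The process
has at least $n$ points with probability tending to one, and in that case
it contains an i.i.d.\ sample of size $n$ from $f_g$. So for large $n$ the
two mixture laws of $(X_1,\dots,X_n)$ are at total variation distance at
most $1/2$.

By (\ref{embed}), the variance bounds and the local Lipschitz property,
there are numbers $\tau_0,\tau_1$ with
$\EE_i|T_\ph(f_g)-\tau_i|=o(n^{-1/2})$, such that $\tau_1-\tau_0$ is $v$
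times the left side of (\ref{gap}). Le Cam's inequality for the two
mixtures gives
$$
R_n(\ph)\ge(\tau_1-\tau_0)/4-o(n^{-1/2}).
$$
Together with (\ref{param}) and (\ref{gap}), this proves the proposition.
\end{proof}

\section{Upper bound}
Let $\Lambda_n=1$ if $d\ge3$, and $\Lambda_n=\log n$ if $d=2$.

\begin{proposition}\label{upper}
Let $d\ge2$, $n\ge2$ and $\ph\in C^{10}[a,b]$. There is an estimator
$\widehat T_n$ such that
$$
\sup_{f\in\cF}\EE_f\big|\widehat T_n-T_\ph(f)-(\PP_n-P)\ph'(f)\big|
\le C\Lambda_n\sum_{k\ge2}k^7E_{k-1}(\ph)\,n^{-\gamma_k},
$$
where $C$ depends only on $d,a,b$.
\end{proposition}

For a finite partition $\cP$ of $[0,1]^d$ into cubes, let $|\cP|$ be the
number of cubes. Let $|Q|$ be the volume of $Q$, let $f_Q=P(Q)/|Q|$, and
let $f_\cP$ be the function equal to $f_Q$ on each $Q\in\cP$. Write $x_Q$
and $y_Q$ for the lowest and highest vertices of $Q$, and put
$\omega(Q)=f(x_Q)-f(y_Q)$ and $\one=(1,\dots,1)$.

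We record two consequences of monotonicity. The cubes of the grid of side
$1/M$ form at most $dM^{d-1}$ chains in the direction $\one$. Along a
chain, the intervals $(f(y_Q),f(x_Q))$ are disjoint. Hence, for every
integrable $\xi\ge0$,
\begin{equation}\label{chain}
\sum_Q|Q|\int_{f(y_Q)}^{f(x_Q)}\xi(t)\,dt\le\frac dM\int_a^b\xi(t)\,dt .
\end{equation}
In particular, $\sum_Q|Q|\,\omega(Q)\le db/M$. Next, extend $f$ to $\RR^d$
by projecting each coordinate onto $[0,1]$. Changing one coordinate at a
time, we get
\begin{equation}\label{shift}
\int_{[0,1]^d}\big(f(z-u\one)-f(z+u\one)\big)\,dz\le2dbu,\qquad u>0 .
\end{equation}

\subsection{Construction}
Given $\eps=2^{-J}$ with $J\ge0$, and a sample of size $n$, we construct a
partition $\cP$ into dyadic cubes of side at least $\eps$. Put $\beta=3/2$
and $\Lambda=1$ if $d\ge3$, and put $\beta=1$ and $\Lambda=J+1$ if $d=2$.
For $1\le i\le J$, define $h_i$ and $\sigma_i$ by
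$$
h_i=2^{-\beta i},\qquad n\sigma_i^dh_i^2=6b\log(e/h_i).
$$

Let $Q$ be a dyadic cube of side $2^i\eps$. For an integer $l\ge0$, put
$s=2^l\sigma_i$ and consider the two cubes
$$
B^-=[x_Q-s\one,\,x_Q],\qquad B^+=[y_Q,\,y_Q+s\one].
$$
Call $l$ \emph{admissible} for $Q$ if both lie in $[0,1]^d$, and in that
case let
$$
D_l(Q)=s^{-d}\big(\PP_n(B^-)-\PP_n(B^+)\big).
$$
We \emph{mark} $Q$ if $D_l(Q)>2h_i$ for every admissible $l$. In
particular, $Q$ is marked if no $l$ is admissible. Cubes of side $\eps$
are never marked. Starting from $[0,1]^d$, split each marked cube into its
$2^d$ children and continue with these. The unmarked cubes at which the
process stops form $\cP$.

By monotonicity,
\begin{equation}\label{mean}
\omega(Q)\le\EE D_l(Q)\le f(x_Q-s\one)-f(y_Q+s\one).
\end{equation}
The function $1_{B^-}-1_{B^+}$ has variance at most $2bs^d$, so
Bernstein's inequality gives
\begin{equation}\label{dev}
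\Pr\big(|D_l(Q)-\EE D_l(Q)|>h_i\big)
\le2\exp\Big(-\frac{ns^dh_i^2}{6b}\Big)=2(h_i/e)^{2^{ld}}.
\end{equation}

\subsection{Bound for $\|f-f_\cP\|_2$}
Let $Q$ have side $2^i\eps$, $i\ge1$. If $\omega(Q)>3h_i$, then by
(\ref{mean}) and (\ref{dev}) the probability that $Q$ is not marked is at
most $\sum_l2(h_i/e)^{2^{ld}}\le2h_i$. Since $\omega(Q)\le b$, we have in
all cases
$$
\omega(Q)^2\Pr(Q\in\cP)\le(3+2b)\,h_i\,\omega(Q).
$$
For cubes of side $\eps$ we use $\omega(Q)^2\le b\,\omega(Q)$. Because
$\int_Q(f-f_Q)^2\le|Q|\,\omega(Q)^2$, it follows from (\ref{chain}) that
\begin{equation}\label{bias}
\EE\|f-f_\cP\|_2^2\le C\eps+C\sum_{i=1}^Jh_i2^i\eps\le C\Lambda\eps .
\end{equation}

\subsection{Bound for $|\cP|$}
Fix $1\le i\le J$ and consider the cubes of side $2^i\eps$. Say that $l$
is \emph{bad} for $Q$ if it is not admissible, or if the right side of
(\ref{mean}) exceeds $h_i$. Put $u=2^l\sigma_i+2^i\eps$. If $l$ is bad for
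$Q$, then either $Q$ lies within distance $u$ of the boundary of
$[0,1]^d$, or $f(z-u\one)-f(z+u\one)>h_i$ for all $z\in Q$. By
(\ref{shift}), the cubes for which $l$ is bad have total volume at most
$Cu/h_i$.

All large $l$ are bad for $Q$. Suppose the first bad index is $l\ge1$.
Then $l-1$ is admissible and $\EE D_{l-1}(Q)\le h_i$. By (\ref{dev}), $Q$
is marked with probability at most $2\exp(-2^{(l-1)d})$. This bound also
holds when the first bad index is $l=0$, because it then exceeds one. The
expected total volume of the marked cubes of side $2^i\eps$ is therefore
at most
$$
\frac C{h_i}\sum_{l\ge0}(2^l\sigma_i+2^i\eps)\exp(-2^{(l-1)d})
\le\frac C{h_i}(\sigma_i+2^i\eps).
$$
Since $2\beta/d\le1$, we have $\sigma_i\le Cn^{-1/d}\sqrt i\,2^i$. Also,
$|\cP|$ is at most $1$ plus $2^d$ times the number of marked cubes. Thus
\begin{equation}\label{count}
\EE|\cP|\le1+C(n^{-1/d}+\eps)\eps^{-d}\sum_{i=1}^J\sqrt i\,2^{-(d-1-\beta)i}
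\le C\Lambda^2(n^{-1/d}+\eps)\,\eps^{-d}.
\end{equation}

\subsection{Unbiased estimation on a partition}
Let $\cP$ now be a fixed partition, and let $q(t)=\sum_{j\le k}c_jt^j$
with $k\le n$. Write $N_Q=n\PP_n(Q)$ and $(x)_j=x(x-1)\cdots(x-j+1)$. The
statistic
$$
U(q,\cP)=\sum_{Q\in\cP}\sum_{j\le k}c_j|Q|^{1-j}\frac{(N_Q)_j}{(n)_j}
$$
is unbiased for $\int q(f_\cP)$. Substituting $1_Q=P(Q)+(1_Q-P(Q))$ in
each factorial gives its Hoeffding decomposition
$U(q,\cP)=\int q(f_\cP)+\sum_{r=1}^kH_r$, where
$$
H_r=\frac1{r!\,(n)_r}\sum_{i_1,\dots,i_r\ {\rm distinct}}\
\sum_{Q\in\cP}|Q|^{1-r}q^{(r)}(f_Q)\prod_{l=1}^r\big(1_Q(X_{i_l})-P(Q)\big).
$$
The $H_r$ are orthogonal, and $H_1=(\PP_n-P)q'(f_\cP)$. The kernel of
$H_r$ is obtained from $\sum_Q|Q|^{1-r}q^{(r)}(f_Q)1_{Q^r}$ by centering
each variable, which does not increase the norm in $L^2(P^r)$. Using
$(n)_r\ge(n/e)^r$, we obtain
\begin{equation}\label{var}
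\EE H_r^2\le\frac1{r!}\Big(\frac en\Big)^r
\sum_{Q\in\cP}|Q|^{2-r}f_Q^{\,r}\,q^{(r)}(f_Q)^2 .
\end{equation}

\subsection{Proof of Proposition \ref{upper}}
Let $q$ be a polynomial of degree at most $k$, where $k\ge2$. We first
construct an estimator $\widehat T(q)$ such that
\begin{equation}\label{poly}
\EE\big|\widehat T(q)-T_q(f)-(\PP_n-P)q'(f)\big|
\le C\Lambda_nk^7\|q\|\,n^{-\gamma_k}.
\end{equation}
Markov's inequality for polynomials gives
$\|q^{(r)}\|\le(2k^2/(b-a))^r\|q\|$. Put
$$
N=\frac n{C_0k^4},\qquad C_0=\max\Big\{1,\frac{12eb}{(b-a)^2}\Big\}.
$$
Note that $1/d<\gamma_k\le5/8$. If $N<1$, take $\widehat T(q)=0$. The left
side of (\ref{poly}) is then at most $Ck^2\|q\|$, while
$n^{-\gamma_k}\ge ck^{-5/2}$, so (\ref{poly}) holds.

Suppose $N\ge1$. Let $\eps_0=N^{-\gamma_k}$, and take $\eps=2^{-J}$ in
$[\eps_0,2\eps_0)$. Split the sample into two parts, each of size at least
$n/3\ge k$. Construct $\cP$ from the first part, and compute $U=U(q,\cP)$
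from the second, whose empirical measure we denote by $\PP'$. There are
three errors to bound.

Since $f-f_Q$ has integral zero on $Q$, Taylor's formula and (\ref{bias})
give
$$
\EE\Big|\int q(f_\cP)-T_q(f)\Big|\le\frac{\|q''\|}2\,\EE\|f-f_\cP\|_2^2
\le C\Lambda_nk^4\|q\|\eps_0 .
$$
Next, conditioning on $\cP$ and using $1/n\le\eps_0$,
$$
\EE\big|H_1-(\PP'-P)q'(f)\big|
\le\|q''\|\Big(\frac{3b}n\,\EE\|f-f_\cP\|_2^2\Big)^{1/2}
\le C\Lambda_nk^4\|q\|\eps_0 .
$$
Finally, let $2\le r\le k$. Every cube of $\cP$ has volume at least
$\eps_0^d$, and (\ref{count}) gives
$\EE|\cP|\le C\Lambda_n^2N^{-1/d}\eps_0^{-d}$. By (\ref{var}) and the
choice of $C_0$,
$$
\EE H_r^2\le\frac{\|q\|^2}{r!}\,N^{-r}\eps_0^{-d(r-2)}\,\EE|\cP|
\le\frac{C\Lambda_n^2\|q\|^2}{r!}\,N^{-1/d}\eps_0^{d}\,(N\eps_0^d)^{-r}.
$$
Because $N\eps_0^d\le1$, we may replace the exponent $-r$ by $-k$. The
definition of $\gamma_k$ says exactly that
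$$
N^{-1/d}\eps_0^d\,(N\eps_0^d)^{-k}=\eps_0^2 .
$$
Hence $\EE|\sum_{r\ge2}H_r|\le C\Lambda_n\|q\|\eps_0$.

Adding the three bounds and using $\eps_0\le Ck^{5/2}n^{-\gamma_k}$, we
get (\ref{poly}) with $U$ and $\PP'$ in place of $\widehat T(q)$ and
$\PP_n$. Now exchange the roles of the two parts. Let $\widehat T(q)$ be
the average of the two estimators, each weighted by the size of the part
from which $U$ was computed. This proves (\ref{poly}).

For $\ph\in C^{10}[a,b]$, Jackson's theorem gives $E_k(\ph)=O(k^{-10})$.
Let $p_k$ be the best approximation to $\ph$ of degree at most $k$, and
let $q_k=p_k-p_{k-1}$. Then $\|q_k\|\le2E_{k-1}(\ph)$, and by Markov's
inequality $\ph=p_1+\sum_{k\ge2}q_k$ in $C^1[a,b]$. Also
$T_{p_1}(f)=p_1(1)$ and $(\PP_n-P)p_1'(f)=0$. Put
$$
\widehat T_n=p_1(1)+\sum_{k\ge2}\widehat T(q_k),
$$
in which only finitely many terms are nonzero. Summing (\ref{poly}) over
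$k$ completes the proof. \qed

\subsection{Proofs of Theorem \ref{rootn} and Theorem \ref{main}(i), (iv)}
If $d=2$, then $\gamma_k=1/2+1/(4k)$. Since $\log n\le8k\,n^{1/(8k)}$, the
bound of Proposition~\ref{upper} is at most
$$
Cn^{-1/2}\sum_{k\ge2}k^{-2}n^{-1/(8k)}=o(n^{-1/2}).
$$
If $d\ge3$, then $\gamma_2<1/2$, and $E_1(\ph)>0$ for non-affine $\ph$.
Proposition~\ref{lower} with $k=2$ completes the proof of
Theorem~\ref{rootn}.

For a polynomial of degree $k$ we have $E_{k-1}(\ph)>0$ and $E_j(\ph)=0$
for $j\ge k$. The two propositions then give part (i) of
Theorem~\ref{main}.

For part (iv), parametrize $[a,b]$ by
$$
t=\frac{b+a}2+\frac{b-a}2\cos\theta
=\frac{(b-a)\rho}4\,\big|1+e^{i\theta}/\rho\big|^2 .
$$
Then $\log t$ is a constant plus
$2\sum_{k\ge1}(-1)^{k+1}\rho^{-k}k^{-1}\cos k\theta$. For $k\ge2$, the
coefficient of $\cos k\theta$ in $t\log t$ is therefore
$$
c_k=\frac{b-a}2\,(-\rho)^{-k}
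\Big(\frac{\rho}{k(k-1)}-\frac{\rho^{-1}}{k(k+1)}\Big).
$$
As $|c_k|/2\le E_{k-1}(\ph)\le\sum_{j\ge k}|c_j|$, we have
$E_{k-1}(\ph)\asymp k^{-2}\rho^{-k}$. Put $\lambda=(d-1)d^{-2}\log n$, so
that
$$
e^{-\lambda/(k-1)}\le n^{1/d-\gamma_k}\le e^{-\lambda/k}.
$$
Proposition~\ref{lower} with $k=\lceil\sqrt{\lambda/\log\rho}\,\rceil+1$
gives the lower bound in (iv). For any fixed $0<\eta<1$,
$$
\sum_{k\ge2}k^5\rho^{-k}e^{-\lambda/k}
\le\exp\big\{-2\sqrt{(1-\eta)\lambda\log\rho}\big\}
\sum_{k\ge2}k^5\rho^{-\eta k}.
$$
Since $\eta$ is arbitrary, Proposition~\ref{upper} gives the upper bound.
\qed

\section{Nonsmooth Case}
For the singular functions in Theorem~\ref{main}(iii), the degrees that
matter are of order $\log n$. For these degrees uniform grids suffice,
provided each frequency of $\ph$ is estimated on its own grid. We measure
frequency in the variable $\sqrt t$, which allows singularities at $0$ and
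inside $(a,b)$ to be treated together. Let $\Delta_h^j$ denote the $j$-th
difference with step $h$.

\begin{proposition}\label{rough}
Let $d\ge3$ and $p>2/d$. Suppose that $\ph(u^2)=\psi(u)$ for
$u^2\in[a,b]$, where $\psi$ is an even, continuous, compactly supported
function on $\RR$, and that $\|\Delta_h^j\psi\|_{L^1}\le Ch^{p+1}$ for
some $j$ and all $0<h\le1$. Then for all large $n$,
$$
R_n(\ph)\le Cn^{-1/d}(\log n)^{1/d-p}.
$$
\end{proposition}

\begin{proof}
Let $K$ run over $1,2,4,\dots$, and let $\psi=\sum_K\psi_K$ be a smooth
Littlewood--Paley decomposition into real even functions, where $\psi_K$
has spectrum in $[-K,K]$. The hypothesis implies
$\psi\in B^{p+1}_{1,\infty}$, that is, $\|\psi_K\|_{L^1}\le CK^{-p-1}$. By
Bernstein's inequality for band-limited functions and Fourier inversion,
$$
\|\psi_K'\|_{L^1}\le CK^{-p},\qquad
|\psi_K(z)|\le CK^{-p}e^{K|{\rm Im}\,z|}\quad(z\in\mathbb C).
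$$
In particular, $S_K=\sum_{K'\le K}\psi_{K'}$ satisfies
$|S_K(z)|\le Ce^{K|z|}$. By Cauchy's estimates, there is an integer
$D=D(b)\ge1$ such that the Taylor polynomial $V_K$ of $S_K$ at $0$, of
order $2DK$, is within $Ce^{-K}$ of $S_K$ on the disc
$|z|\le2\sqrt b+2$. As $V_K$ is even, the formula
$$
q_K(z^2)=V_K(z)-V_{K/2}(z),\qquad V_{1/2}=0,
$$
defines a polynomial $q_K$ of degree at most $DK$. On the same disc,
$|q_K(z^2)-\psi_K(z)|\le Ce^{-K/2}$. It follows that
\begin{equation}\label{blocks}
\int_a^b|q_K'|\le CK^{-p},\qquad
\Big\|\ph-\sum_{K'\le K}q_{K'}\Big\|\le CK^{-p}.
\end{equation}

Let $0<t\le b$ and $1\le r\le DK$. On the circle
$|\zeta-t|=r\sqrt t/(DK)$, a square root of $\zeta$ with nonnegative real
part lies in the above disc, and satisfies
$|{\rm Im}\sqrt\zeta|\le|\sqrt\zeta-\sqrt t|\le r/(DK)$. So
$|q_K|\le CK^{-p}e^r$ on this circle, and Cauchy's estimate gives
\begin{equation}\label{deriv}
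t^{r/2}\,|q_K^{(r)}(t)|\le CK^{-p}(eDK)^r .
\end{equation}

Choose $\tau$ with $1/(pd)<\tau<1/2$, and put
$\eta=(1-2\tau)(d-2)/(2d)$. For $K\le n^\tau$, let $\cP_K$ be the uniform
grid of side $1/M_K$, where
$$
\theta_K=n^{\eta/(DK)},\qquad
M_K=\Big\lfloor\Big(\frac{\eta\,\theta_K\,n\log n}{e^3D^2K^2}\Big)^{1/d}
\Big\rfloor .
$$
Our estimator is $\sum_{K\le n^\tau}U(q_K,\cP_K)$.

By (\ref{chain}) with $\xi=|q_K'|$ and by (\ref{blocks}), the bias of
$U(q_K,\cP_K)$ for $T_{q_K}(f)$ is at most $CK^{-p}/M_K$. By (\ref{var})
and (\ref{deriv}), its variance is at most
$$
CK^{-2p}M_K^{-d}\sum_{r=1}^{DK}\frac{(\eta\,\theta_K\log n)^r}{r!}
\le CK^{-2p}M_K^{-d}\,\theta_K^{DK}n^{\eta}
=CK^{-2p}M_K^{-d}n^{2\eta}.
$$
Since $M_K^d\ge cn^{1-2\tau}$, we have $M_K^{d-2}\ge cn^{2\eta}$. So the
standard deviation is also at most $CK^{-p}/M_K$. Summing over $K$ and
using (\ref{blocks}) again,
$$
R_n(\ph)\le Cn^{-\tau p}+C(n\log n)^{-1/d}
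\sum_KK^{2/d-p}\exp\Big(-\frac{\eta\log n}{dDK}\Big).
$$
Because $p>2/d$ and $K$ runs over powers of two, the last sum is at most
$C(\log n)^{2/d-p}$. The first term is negligible because $\tau p>1/d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii), (iii)]
In each case we take $\psi(u)$ to be $\ph(u^2)$ times a smooth even cutoff
that equals $1$ on $[-\sqrt b,\sqrt b]$. In case (ii) we first extend
$\ph$ affinely outside $[a,b]$. Then $\psi'$ has bounded variation, so
Proposition~\ref{rough} applies with $p=1$ and $j=2$, and gives
$R_n(\ph)=o(n^{-1/d})$. Since $\ph$ is not a polynomial, $E_{k-1}(\ph)>0$
for every $k$. Proposition~\ref{lower} gives
$\liminf_nn^{\gamma_k}R_n(\ph)>0$ for every $k$, and $\gamma_k\to1/d$.
This proves (ii).

In each case of (iii), $\psi$ is smooth except at one or two points. Fix
$j>p+1$. At distance $\delta$ from these points,
$|\psi^{(j)}|\le C\delta^{p-j}$. Within distance $O(h)$ of such a point,
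$\psi$ differs by $O(h^p)$ from a polynomial of degree less than $j$. This
polynomial is $u^2\log h^2$ for the Shannon entropy, and zero in the other
cases. Integrating over the two regions gives
$\|\Delta_h^j\psi\|_{L^1}\le Ch^{p+1}$. The upper bound now follows from
Proposition~\ref{rough}.

For the lower bound we use two classical facts (see \cite[Chapter 7]{Ti},
and also \cite{HJM}, \cite{WY}). The error of best approximation of degree
$k$ to $|u|^p$ on $[-1,1]$ has exact order $k^{-p}$ if $p>0$ is not an
even integer. The error for $t\log t$ on $[0,1]$ has exact order $k^{-2}$.
For $t^\alpha$ we substitute $t=u^2$, and for $|t-s|^p$ we restrict to an
interval centered at $s$. After rescaling, $E_k(\ph)\ge ck^{-p}$ in all
three cases. Apply Proposition~\ref{lower} with $k=\lfloor\log n\rfloor$,
for which $n^{-\gamma_k}\ge cn^{-1/d}$.
\end{proof}

\section{The plug-in Maximum Likelihood Estimator}
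Let $\widehat f_n$ be the MLE over all block-decreasing densities on
$[0,1]^d$. Polonik \cite{Po} related this estimator to the empirical
excess mass. We use one side of that relation to show that the plug-in
estimator $T_\ph(\widehat f_n)$ has a large bias when $d\ge2$.

\begin{proposition}\label{mle}
Let $d\ge2$. Let $\ph$ be continuous and convex on $[0,\infty)$, and not
affine on $[a,b]$. Then
$$
\sup_{f\in\cF}\EE_f\big[T_\ph(\widehat f_n)-T_\ph(f)\big]\ge cn^{-1/d}.
$$
\end{proposition}

Suppose $d\ge3$. If such a $\ph$ is Lipschitz on $[a,b]$, or equals
$t\log t$, then $R_n(\ph)=o(n^{-1/d})$ by Theorem~\ref{main}. So the
plug-in MLE is not rate optimal. For polynomial $\ph$ it loses a power of
$n$. When $d=2$, it cannot satisfy the expansion in Theorem~\ref{rootn}.

\begin{proof}
Let $L$ be a lower set, that is, a set whose indicator is
block-decreasing. For $u>0$, the function
$\widehat f_n(1+u1_L)/(1+u\int_L\widehat f_n)$ is a block-decreasing
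density. Differentiating its log-likelihood at $u=0$ gives
$\PP_n(L)\le\int_L\widehat f_n$. Hence
\begin{equation}\label{excess}
\int(\widehat f_n-s)_+\ge\PP_n(L)-s|L|,\qquad s>0 .
\end{equation}
Taking $L=\{f>s\}$ shows that
$$
B(s):=\EE\int(\widehat f_n-s)_+-\int(f-s)_+\ge0 .
$$
Up to an affine function, $\ph(t)$ is the integral, with respect to the
positive measure $\ph''(ds)$, of $(t-s)_+$ over $s\ge1$ and of $(s-t)_+$
over $0<s<1$. Since $f$ and $\widehat f_n$ both integrate to one, the bias
of $T_\ph(\widehat f_n)$ equals $\int B(s)\,\ph''(ds)$.

Let $M=\lceil(2bn)^{1/d}\rceil$. In the grid of side $1/M$, let $g=b$ up
to and including layer $M-1$, and $g=a$ above it. Take $f=f_g$ as in
Section 2. The images in $A$ of the cubes of layer $M-1$ have total volume
at least $c/M$. Each of them contains no observation with probability at
least $1-nbM^{-d}\ge1/2$. For $a<s<b$, removing the empty ones from
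$\{f>s\}$ leaves a lower set with the same empirical measure. By
(\ref{excess}), $B(s)\ge cs/M$ for $a<s<b$. The measure $\ph''$ gives
positive mass to $(a,b)$, and the proposition follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BD} G. Biau and L. Devroye. On the risk of estimates for block
decreasing densities. \emph{J. Multivariate Anal.} 86 (2003).

\bibitem{BR} P. J. Bickel and Y. Ritov. Estimating integrated squared
density derivatives: sharp best order of convergence estimates.
\emph{Sankhy\=a Ser. A} 50 (1988).

\bibitem{BM} L. Birg\'e and P. Massart. Estimation of integral functionals
of a density. \emph{Ann. Statist.} 23 (1995).

\bibitem{CL} T. T. Cai and M. G. Low. Nonquadratic estimators of a
quadratic functional. \emph{Ann. Statist.} 33 (2005).

\bibitem{DZ} H. Deng and C.-H. Zhang. Isotonic regression in
multi-dimensional spaces and graphs. \emph{Ann. Statist.} 48 (2020).

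\bibitem{Du} L. D\"umbgen. Optimal confidence bands for shape-restricted
curves. \emph{Bernoulli} 9 (2003).

\bibitem{GW} F. Gao and J. A. Wellner. Entropy estimate for
high-dimensional monotonic functions. \emph{J. Multivariate Anal.} 98
(2007). arXiv:math/0512641.

\bibitem{GL} A. Goldenshluger and O. V. Lepski. Minimax estimation of
norms of a probability density, I and II. \emph{Bernoulli} 28 (2022).

\bibitem{HWCS} Q. Han, T. Wang, S. Chatterjee and R. J. Samworth. Isotonic
regression in general dimensions. \emph{Ann. Statist.} 47 (2019).

\bibitem{HJM} Y. Han, J. Jiao and R. Mukherjee. On estimation of
$L_r$-norms in Gaussian white noise models. \emph{Probab. Theory Related
Fields} 177 (2020).

\bibitem{HJWW} Y. Han, J. Jiao, T. Weissman and Y. Wu. Optimal rates of
entropy estimation over Lipschitz balls. \emph{Ann. Statist.} 48 (2020).

\bibitem{KP} G. Kerkyacharian and D. Picard. Estimating nonquadratic
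functionals of a density using Haar wavelets. \emph{Ann. Statist.} 24
(1996).

\bibitem{La} B. Laurent. Efficient estimation of integral functionals of a
density. \emph{Ann. Statist.} 24 (1996).

\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of
the $L_r$ norm of a regression function. \emph{Probab. Theory Related
Fields} 113 (1999).

\bibitem{MS} R. Mukherjee and B. Sen. On efficiency of the plug-in
principle for estimating smooth integrated functionals of a nonincreasing
density. \emph{Electron. J. Stat.} 13 (2019).

\bibitem{Po} W. Polonik. The silhouette, concentration functions and
ML-density estimation under order restrictions. \emph{Ann. Statist.} 26
(1998).

\bibitem{RW} M. Rei\ss\ and M. Wahl. Functional estimation and hypothesis
testing in nonparametric boundary models. \emph{Bernoulli} 25 (2019).

\bibitem{TLRV} E. Tchetgen, L. Li, J. Robins and A. van der Vaart. Minimax
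estimation of the integral of a power of a density. \emph{Statist. Probab.
Lett.} 78 (2008).

\bibitem{Ti} A. F. Timan. \emph{Theory of Approximation of Functions of a
Real Variable.} Pergamon Press, 1963.

\bibitem{WY} Y. Wu and P. Yang. Minimax rates of entropy estimation on
large alphabets via best polynomial approximation. \emph{IEEE Trans.
Inform. Theory} 62 (2016).

\end{thebibliography}

\end{document}
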